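# A tight factor of two for extracting a maximum weight embedded network from a totally unimodular matrix

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network matrix; Signed graph; Clique inequalities; Total unimodularity; Extended formulations

## Abstract

We determine how well the network matrix polytope of a totally unimodular matrix can be approximated for non-negative row weights. One clique inequality per column gives an integrality gap of at most 2. This follows from a partition theorem: a totally unimodular matrix with at most $k$ non-zeros per column splits into $k$ reflected network matrices. In the worst case, the factor 2 is not improved by adding all odd negative cycle inequalities and all valid inequalities supported on cliques. Nor is it improved by any linear or semidefinite relaxation of polynomial size. Under the Small-Set Expansion Hypothesis, achieving a smaller constant factor is NP-hard.

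## 1. Introduction

A linear program is often easier to solve when many of its rows are flow conservation constraints. Following [8], we call a $\{-1,0,+1\}$-matrix a *network matrix* if no column has two equal non-zero entries. It is a *reflected network matrix* if it becomes a network matrix when some rows are multiplied by $-1$. A set of rows of a $\{-1,0,+1\}$-matrix $A$ is *feasible* if it forms a reflected network matrix. The problem of detecting a maximum embedded reflected network (DMERN) asks for a largest feasible set, and is NP-hard [2]. We allow non-negative weights on the rows.

Gülpinar et al. [11] identified the feasible sets with the balanced induced subgraphs of a signed graph $G(A)$. The convex hull $P(A)$ of their incidence vectors is thus a polytope of the kind studied by Barahona and Mahjoub [1]. Figueiredo, Labbé and de Souza [8] described several families of inequalities for $P(A)$ that are supported on cliques of $G(A)$. Their negative and partitionable clique inequalities closed the gap on many test instances. The algorithm was developed further in [7], and Coutinho [6] recently introduced a semidefinite relaxation.

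We ask how much can be gained by going beyond these clique inequalities, and answer the question for totally unimodular (TU) matrices. This class contains the hidden networks, whose equations become flow constraints after row operations. A *relaxation* is a convex set $\mathcal R\supseteq P(A)$. Its *gap* is the supremum of
$$\max_{y\in\mathcal R}w^Ty\ \Big/\max_{y\in P(A)}w^Ty$$
over all non-zero $w\ge0$. We prove the following for every $\varepsilon\in(0,1)$.

- On some TU matrices, the odd negative cycle inequalities together with *all* valid inequalities supported on cliques leave a gap larger than $2-\varepsilon$ (Theorem 3.1).
- On some TU matrices with $n$ rows, a relaxation with gap at most $2-\varepsilon$ needs a linear program of size $2^{n^{\Omega(1)}}$, or a semidefinite program of size $n^{\omega(1)}$, even with additional variables (Theorem 4.4).
- On every TU matrix, one negative or partitionable clique inequality per column, with the trivial bounds, gives a gap of at most 2 (Corollary 5.2).

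The closest earlier results that we know concern trees. When the rows are paths and the columns are edges of a tree, the problem is integral multicommodity flow with capacity two. Cheriyan et al. [5] and Chekuri et al. [4] treated such problems by colouring the paths. For general capacities the latter obtained the factor 4, and Könemann et al. [12] obtained 3 when all capacities are at least two. When the rows are edges and the columns are paths, a factor 2 follows by splitting each path at its highest node, as is done for multicuts [15]. We know of no previous constant bound for all TU matrices, and of no matching lower bound.

Some notation is needed. The row set of $A$ is $V$, and $y(K)=\sum_{i\in K}y_i$. A column is identified with the set of rows in which it is non-zero, and $S_i$ is the set of columns containing row $i$. The graph $G(A)$ has vertex set $V$. Two rows are joined by a negative edge if they have equal non-zero entries in some column, and by a positive edge if they have opposite ones. In a rooted tree, an edge $e$ is *above* another edge $f$ if it lies between $f$ and the root. The *top* of a path is its node closest to the root.

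Section 2 introduces the relaxation given by the columns. Sections 3 and 4 contain the lower bounds, and Section 5 the partition theorem and the upper bound. Section 6 lists open questions.

## 2. Embedded networks and total unimodularity

In a TU matrix, feasibility does not depend on the signs.

**Lemma 2.1.** *If $A$ is TU, then $B\subseteq V$ is feasible if and only if $|B\cap c|\le2$ for every column $c$.*

**Proof.** Necessity is clear. By Ghouila-Houri's theorem [19, Theorem 19.3], the rows of $B$ can be reflected so that every column sum lies in $\{-1,0,+1\}$. A column with two non-zeros in $B$ then has one of each sign. □

Hence, for TU matrices, an integer programming formulation is given by
$$Q(A)=\{y\in[0,1]^V \mid y(c)\le2\text{ for every column }c\}.$$
The rows with entry $+1$ in a column form a negative clique of $G(A)$, as do those with entry $-1$, and the two sets are joined by positive edges. So, when $|c|\ge3$, the constraint $y(c)\le2$ is a negative or partitionable clique inequality [8, Theorems 4.8 and 4.10]. The basic formulation in [8] uses the *odd negative cycle inequalities* $y(C)\le|C|-1$, where $C$ is a cycle with an odd number of negative edges.

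Our examples are built from an oriented tree and a family of directed paths in its underlying tree. The associated *tree matrix* has one row per edge and one column per path. An entry is $+1$ or $-1$ if the path uses the edge forwards or backwards, and is zero otherwise. These are the network matrices in Tutte's sense, and they are TU [19, Section 19.3]. By Lemma 2.1 we need not specify the orientations.

## 3. A limit for inequalities defined over cliques

Let $U$ be a finite set with $|U|\ge2$, and let $h\ge1$. Consider the rooted tree whose nodes are the words over $U$ of length at most $h$, and name each edge after its lower end. For $\sigma=u_1\dots u_h$, write $\sigma_j=u_1\dots u_j$. For $1\le j\le h$ and $u\in U\setminus\{u_j\}$, the path
$$H(\sigma,j,u)=\{\sigma_{j-1}u,\ \sigma_j,\ \sigma_{j+1},\dots,\sigma_h\}$$
is called a *hook*. Let $A(U,h)$ be the tree matrix of all hooks. Its columns have at most $h+1$ non-zeros.

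**Theorem 3.1** (*All clique inequalities*). *Let $k\ge4$ be even, $h=k-1$, $d=|U|$ and $A=A(U,h)$. Consider the relaxation defined by the odd negative cycle inequalities and by all inequalities valid for $P(A)$ whose support is a clique of $G(A)$. Its gap is at least*
$$\frac{2(1-1/k)}{1+h/d}.$$

**Proof.** Let $\bar y_i=2/k$ for every row $i$. Since $\bar y_i\le1/2$, the cycle inequalities hold.

Let $K$ be a clique. If two rows share a hook, then the upper end of one is a prefix of the upper end of the other. So the upper ends of all rows of $K$ lie on a path $\pi$ from the root with $h-1=k-2$ edges. The rows of $K\setminus\pi$ are pendant edges of the subtree $K\cup\pi$. No path contains three of them, so they form a feasible set. The rows of $K\cap\pi$ split into $(k-2)/2$ sets of size at most two.

Thus $K$ is partitioned into $k/2$ feasible sets, some possibly empty. The average of their incidence vectors belongs to $P(A)$ and agrees with $\bar y$ on $K$. Therefore $\bar y$ belongs to the relaxation.

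Give each word of length $j$ the weight $d^{-j}$, so that $w^T\bar y=2h/k$. For a feasible set $B$, the weight $w(B)$ is the expected size of $B\cap\{\sigma_1,\dots,\sigma_h\}$ for a uniformly random $\sigma$. This size is at most two, since the path is contained in a hook.

Suppose it equals two, and let $\sigma_j$ be the first of the two rows. The hooks $H(\sigma,j,u)$ show that $\sigma_j$ is the only child of $\sigma_{j-1}$ in $B$. For each $j$, this last event has probability at most $1/d$. Hence $w(B)\le1+h/d$. □

The bound tends to 2 when $d=k^2$ and $k\to\infty$.

**Remark 3.2.** The estimate $w(B)\le1+h/d$ holds for every $h\ge1$, and $w(V)=h$. So, if $d\ge h^2$, at least $h$ feasible sets are needed to cover the rows. For each $k\ge2$, some TU matrix with at most $k$ non-zeros per column therefore needs at least $k-1$ sets.

**Remark 3.3.** For unit weights, the same inequalities can leave a ratio arbitrarily close to $3/2$. Take a triangle-free graph with $N$ vertices, none isolated, and stability number $\alpha=o(N)$. For each vertex $u$, attach to the root a path with upper edge $a_u$ and lower edge $b_u$. For each ordered pair of adjacent vertices $u,v$, take the column $\{b_u,a_u,a_v\}$.

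The vertices with both rows in a feasible set are pairwise non-adjacent, so the optimum is at most $N+\alpha$. Put $\bar y_{a_u}=1/2$ and $\bar y_{b_u}=1$, which has value $3N/2$. Every cycle contains at least two rows $a_u$, so the cycle inequalities hold. Every clique contains at most one row $b_u$ and at most two rows $a_u$, so on it $\bar y$ is the average of two feasible sets.

## 4. A limit for all small relaxations

### 4.1. The construction

Let $W$ be a second finite set. Let $\Gamma(u)\subseteq W$ be given for each $u\in U$, and put $\Gamma(I)=\bigcup_{u\in I}\Gamma(u)$. At each leaf $\sigma\in U^h$ of the previous tree, attach a pendant edge $(\sigma,v)$ for every $v\in W$. Let $A(\Gamma,h)$ be the tree matrix whose columns are

1. the hooks;
2. the paths $H(\sigma,j,u)\cup\{(\sigma,v)\}$ with $v\in\Gamma(u)$;
3. the paths from the root to a leaf of the enlarged tree.

Let $\mu$ and $\omega$ be probability distributions on $U$ and $W$. Draw $u_1,\dots,u_h$ from $\mu$ and $v$ from $\omega$, all independently. This defines a random path from the root to a leaf. The weight of a row is the probability that this path contains it.

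**Lemma 4.1.**

(a) *Suppose $\Gamma(I)\subseteq D\subseteq W$. There is a feasible set $B(I,D)$, not depending on $\mu$ or $\omega$, of weight $2-(1-\mu(I))^h-\omega(D)$.*

(b) *Suppose $\mu(u)\le\gamma$ for all $u$, and $\omega(\Gamma(I))\ge1-\delta$ whenever $\mu(I)>\gamma$. Then every feasible set has weight at most $1+2\gamma h+\delta$.*

**Proof.** (a) Take all words whose last letter, and no earlier letter, belongs to $I$. Take also all rows $(\sigma,v)$ with $v\notin D$. A downward path contains at most one chosen word, so columns of types 1 and 3 contain at most two chosen rows. In a column of type 2, if $\sigma_{j-1}u$ is chosen, then $u\in I$ and $v\in D$, so $(\sigma,v)$ is not chosen. The chosen words have weight $1-(1-\mu(I))^h$ and the other chosen rows have weight $1-\omega(D)$.

(b) Let $B$ be feasible. The random path contains at most two rows of $B$, so it suffices to bound by $2\gamma h+\delta$ the probability that it contains two. In that event there is a least $j$ with $\sigma_j\in B$. Put $I=\{u\mid\sigma_{j-1}u\in B\}$. By summing over $j$, the probability that $j$ exists and $\mu(I)\le2\gamma$ is at most $2\gamma h$.

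If $\mu(I)>2\gamma$, then $\mu(I\setminus\{u_j\})>\gamma$. The hooks exclude all later rows $\sigma_i$ from $B$. The columns of type 2 exclude $(\sigma,v)$ for every $v\in\Gamma(I\setminus\{u_j\})$. Since $v$ is independent of $\sigma$, a second row occurs with conditional probability at most $\delta$. □

### 4.2. A system of equations

The weights will come from a random system of equations. The next two lemmas adapt the arguments of Grigoriev [10] and Schoenebeck [18], in the form used for linear codes by Tulsiani [22].

Fix $\delta\in(0,1/10)$. Choose $q=2^\ell\ge1/\delta$ so large that
$$(1-\delta)^q\le\gamma/2,\qquad\text{where } h=q^3\text{ and }\gamma=\delta/h.$$
Consider variables $x_1,\dots,x_m\in\mathbb F_q$. A *constraint* is given by distinct indices $i_t$ and shifts $b_t\in\mathbb F_q$, for $t\in\mathbb F_q$. It requires that, for some $\alpha,\beta\in\mathbb F_q$, we have $x_{i_t}=\alpha+\beta t+b_t$ for all $t$. Its $q^2$ *patterns* are the sets $\{(i_t,\alpha+\beta t+b_t)\mid t\in\mathbb F_q\}$.

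**Lemma 4.2.** *There is $\eta>0$ such that, for all large $m$, some system of constraints has the following properties.*

(i) *Every $D\subseteq\{1,\dots,m\}\times\mathbb F_q$ with $|D|\le(1-\delta)mq$ contains at most a fraction $\gamma$ of the patterns, counted with multiplicity.*

(ii) *Any $s$ constraints, $1\le s\le\eta m$, involve more than $(q-5/4)s$ variables.*

**Proof.** Choose $\Delta m$ constraints uniformly and independently, where $\Delta=\lceil2q/\gamma^2\rceil$. Fix $D$, and let $d_i$ be the fraction of the values of $x_i$ that it contains. For fixed $\alpha,\beta$, the pattern lies in $D$ with probability $\mathbb E\prod_td_{i_t}$. By Maclaurin's inequality this is at most $(1-\delta)^q\le\gamma/2$. Hoeffding's inequality and a union bound show that (i) fails with probability at most $2^{qm}e^{-\Delta m\gamma^2/2}\le(2/e)^{qm}$.

For (ii), reveal the $qs$ indices of $s$ constraints one at a time. Each repeats an earlier index with conditional probability at most $2qs/m$. Failure requires at least $5s/4$ repetitions, so its total probability is at most
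$$\sum_{1\le s\le\eta m}\binom{\Delta m}{s}2^{qs}\Big(\frac{2qs}{m}\Big)^{5s/4}\le\sum_{s\ge1}\big(C\eta^{1/4}\big)^s,$$
where $C$ depends only on $q$ and $\Delta$. This is at most $1/3$ for small $\eta$. □

Fix such a system, and write each variable as $\ell$ bits in a basis of $\mathbb F_q$ over $\mathbb F_2$. Let $\operatorname{val}(x)$ be the fraction of constraints satisfied by $x\in\{0,1\}^{\ell m}$. Put $r=\lfloor\eta m/4\rfloor$. The degree of a real function on the cube is the degree of its multilinear polynomial.

**Lemma 4.3.** *If $r\ge h\ell q$, there is a linear functional $\mathcal E$ on the real functions on $\{0,1\}^{\ell m}$ such that $\mathcal E(g^2)\ge0$ whenever $\deg g\le r/2$, and $\mathcal E(\operatorname{val}^j)=1$ for $0\le j\le h$.*

**Proof.** Let $\Phi_i$ be the space of affine functions over $\mathbb F_2$ that vanish on the solutions of constraint $i$. Any two variables take all pairs of values on these solutions. So a non-zero member of $\Phi_i$ involves at least three variables of the constraint.

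Consider a sum of non-zero members of $s$ different spaces $\Phi_i$, where $1\le s\le4r$. By (ii), fewer than $5s/2$ of the occurrences of variables in these constraints belong to variables that occur more than once. Hence the sum involves more than $s/2$ bits.

Let $\Phi$ consist of the sums with $0\le s\le2r$ that involve at most $r$ bits. The preceding estimate gives two facts. The constant 1 is not in $\Phi$. Also, if $\phi,\psi\in\Phi$ and $\phi+\psi$ involves at most $r$ bits, then $\phi+\psi\in\Phi$.

For affine $\phi$, define $\mathcal E((-1)^\phi)$ to be $1$ if $\phi\in\Phi$, to be $-1$ if $\phi+1\in\Phi$, and to be $0$ otherwise. By the two facts this is consistent, and we extend it linearly. They also show that $\mathcal E((-1)^{\phi+\psi})\ne0$ is an equivalence relation on the linear functions of at most $r/2$ bits. Within a class with representative $\phi_0$,
$$\mathcal E((-1)^{\phi+\psi})=\mathcal E((-1)^{\phi+\phi_0})\,\mathcal E((-1)^{\psi+\phi_0}).$$
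Expanding $g$ in the functions $(-1)^\phi$ now writes $\mathcal E(g^2)$ as a sum of squares, one per class.

Finally, the indicator of constraint $i$ is the average of $(-1)^\phi$ over $\phi\in\Phi_i$. So, for $j\le h$, the function $\operatorname{val}^j$ is a convex combination of functions $(-1)^\phi$ with $\phi\in\Phi$. □

### 4.3. Lower bounds

A *linear lift* of size $s$ represents a set as an affine image of the intersection of $\mathbb R^s_+$ with an affine space. A *semidefinite lift* of size $s$ uses the cone of positive semidefinite $s\times s$ matrices instead. We transfer lower bounds from constraint satisfaction problems, as Bazzi et al. [3] did for vertex cover.

For $f:\{0,1\}^{m'}\to\mathbb R_+$, let $M_p^f$ be the matrix with entries $f(z_\Pi)$. Its rows are the $m'$-subsets $\Pi$ of $\{1,\dots,p\}$, and its columns are the points $z\in\{0,1\}^p$. We use three known results.

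**(F1)** [9, 23] If a convex set has a linear (semidefinite) lift of size $s$, then any matrix of slacks of its valid inequalities at its points has non-negative (positive semidefinite) rank at most $s+1$.

**(F2)** [14, Theorem 1.8] If $f$ is not a sum of squares of functions of degree at most $r/2$, then for $p\ge2m'$ the positive semidefinite rank of $M_p^f$ is at least $C_f(p/\log p)^{(r-2)/4}$, where $C_f>0$.

**(F3)** [13, Theorem 1.7] There are absolute constants $c,C>0$ with the following property. Suppose $f$ has mean 1, and $f+1/m'$ is not a sum of non-negative functions of at most $d$ bits each. If $b\ge C\log m'$ is an integer and $p\ge m'2^b$, then $M_p^f$ has non-negative rank at least $2^{cb(d-8\deg f)}$.

In [13], (F3) is stated for a matrix with entries $f(g(\xi_1,\zeta_1),\dots,g(\xi_{m'},\zeta_{m'}))$, where $g$ is a fixed Boolean function of $\xi_i,\zeta_i\in\{0,1\}^b$. That matrix occurs in $M_p^f$: take $\Pi=\{(i,\xi_i)\mid i\le m'\}$ and $z_{(i,\xi)}=g(\xi,\zeta_i)$.

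**Theorem 4.4** (*All small relaxations*). *For every $\varepsilon\in(0,1)$ there are $\kappa>0$ and a sequence of tree matrices, with $n\to\infty$ rows and a bounded number of non-zeros per column, with the following property. For any relaxations of gap at most $2-\varepsilon$, linear lifts have size at least $2^{n^\kappa}$ for large $n$, and semidefinite lifts have size $n^{\omega(1)}$.*

**Proof.** Put $\delta=\varepsilon/10$ and take $q,\ell,h,\gamma$ as in Section 4.2. Let $U=W$ be the set of partial assignments to at most $\ell q$ out of $p$ bits. Let $\Gamma(u)$ consist of the restrictions of $u$. The matrix $A=A(\Gamma,h)$ has $n=p^{\Theta(1)}$ rows and at most $h+2$ non-zeros per column. Let $\mathcal R$ be a relaxation of gap at most $2-\varepsilon$.

Place the system of Lemma 4.2 on a set $\Pi$ of $m'=\ell m$ bits, in increasing order. Let $\mu$ be the distribution of a random pattern. Let $\omega$ be uniform on the $mq$ assignments to a single variable. Denote the resulting weights by $w_\Pi$.

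Property (i), applied to a single pattern and to the part of $\Gamma(I)$ in the support of $\omega$, gives both hypotheses of Lemma 4.1(b). So feasible sets have weight at most $1+3\delta$, and on $\mathcal R$ we have
$$w_\Pi^Ty\le(2-\varepsilon)(1+3\delta)\le2-4\delta.$$

For $z\in\{0,1\}^p$, let $I_z$ be the set of partial assignments that agree with $z$. Then $\Gamma(I_z)\subseteq I_z$, $\mu(I_z)=\operatorname{val}(z_\Pi)/q^2$ and $\omega(I_z)=1/q$. By Lemma 4.1(a), the slack of $w_\Pi^Ty\le2-4\delta$ at $B(I_z,I_z)$ is $f(z_\Pi)$, where
$$f=\big(1-\operatorname{val}/q^2\big)^h+1/q-4\delta.$$
Thus (F1) applies to $M_p^f$. We have $0<1-7\delta\le f\le1$ and $\deg f\le h\ell q$. By Lemma 4.3,
$$\mathcal E(f)=(1-q^{-2})^h+1/q-4\delta\le e^{-q}-3\delta\le-2\delta .$$

It follows that $f$ satisfies the hypothesis of (F2). The matrix $A$ does not depend on $m$, so we may fix $m$, and hence $r$, as large as we wish and let $p\to\infty$. This proves the semidefinite bound.

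For the linear bound, let $\bar f$ be $f$ divided by its mean. Then $\mathcal E(\bar f+1/m')<0$ for large $m$. A non-negative function of at most $r/2$ bits is the square of a function of degree at most $r/2$. So (F3) applies to $\bar f$ with $d=\lfloor r/2\rfloor$. Take $b=\lceil C\log m'\rceil$ and take $m$ as large as possible subject to $m'2^b\le p$. Then $m=p^{\Omega(1)}$, and the non-negative rank is $2^{\Omega(m)}$. □

The same construction gives a conditional bound for arbitrary algorithms. The Small-Set Expansion Hypothesis [17] states that for every $\zeta>0$ there is $\theta>0$ for which the following two cases are NP-hard to distinguish in a regular graph on $N$ vertices.

- Some set of $\theta N$ vertices spans at least a fraction $(1-\zeta)\theta$ of the edges.
- Every set of $\theta N$ vertices spans at most a fraction $\zeta\theta$ of the edges.

**Theorem 4.5.** *Assume the Small-Set Expansion Hypothesis. For every $\varepsilon\in(0,1)$, it is NP-hard to approximate the maximum weight of a feasible set in a tree matrix within a factor $2-\varepsilon$.*

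**Proof.** Put $\delta=\varepsilon/10$, $\rho=2/\delta^2$ and $\zeta=\delta^2/(6\rho^2)$. We may assume that $N$ is large. A random set of $\theta N$ vertices spans on average at least a fraction $\theta^2/2$ of the edges, so we may also assume $\theta\le2\zeta$.

Let $U$ be the edge set, and let $W$ consist of the $t$-tuples of vertices, where $t=\lfloor\delta/\theta\rfloor\ge\delta/(2\theta)$. Let $\Gamma(u)$ consist of the tuples containing an end of $u$. Use uniform distributions, $h=\lceil2/(\delta\theta)\rceil$ and $\gamma=\delta/h\ge\delta^2\theta/3$. The matrix $A(\Gamma,h)$ has polynomial size.

In the first case, let $I$ be the set of spanned edges. Then $\mu(I)\ge\theta/2$ and $\omega(\Gamma(I))\le t\theta\le\delta$. By Lemma 4.1(a), the optimum is at least $2-2\delta$.

In the second case, averaging over subsets shows that a set of at most $\rho\theta N$ vertices spans at most a fraction $2\rho^2\zeta\theta\le\gamma$ of the edges. So $\mu(I)>\gamma$ implies $\omega(\Gamma(I))\ge1-e^{-\rho\theta t}\ge1-\delta$. By Lemma 4.1(b), the optimum is at most $1+3\delta$. Finally, $(2-2\delta)/(1+3\delta)>2-\varepsilon$. □

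## 5. On partitions into reflected network matrices

Two different non-zero rows $i,j$ are *nested* if $S_i\subseteq S_j$ or $S_j\subseteq S_i$. They are *twins* if $S_i=S_j$. A colouring of the rows is *good* if no column contains three rows of one colour and nested rows have different colours.

**Theorem 5.1** (*Partition theorem*). *Every TU matrix with at most $k\ge1$ non-zeros per column has a good colouring with $k$ colours. In particular, its rows can be partitioned into $k$ reflected network matrices, some possibly empty.*

By Remark 3.2, the number of parts cannot be reduced below $k-1$. The condition on nested rows is needed for the induction, and also for the following consequence.

**Corollary 5.2.** *If $A$ is TU, then $P(A)\subseteq Q(A)\subseteq2P(A)$.*

**Proof.** Let $y$ be a vertex of $Q(A)$, and write $y_i/2=m_i/k$ with integers $m_i$ and $k$. Append an identity matrix to $A$ and replace row $i$ by $m_i$ copies. The result is TU and has at most $k$ non-zeros per column. In a good colouring, the copies of a row have different colours. By Lemma 2.1 we obtain $k$ feasible sets of $A$, exactly $m_i$ of which contain row $i$. Their average is $y/2$. □

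To prove Theorem 5.1, we isolate one piece of Seymour's decomposition, colour the rest by induction, and extend the colouring.

### 5.1. A basic piece

We follow [16] for matroid terminology. Let $M$ be a matroid on $E$, represented by vectors over $\mathbb F_2$. For $X\subseteq E$, put
$$Z(X)=\langle X\rangle\cap\langle E\setminus X\rangle,\qquad\lambda(X)=\dim Z(X).$$
Let $M_X$ be the matroid on $X$ together with one new element, a *marker*, for each non-zero vector of $Z(X)$. A matroid is *basic* if it is graphic, cographic or isomorphic to $R_{10}$.

We use Seymour's theorem [20] in the following form (see [16, Section 9.3 and Chapter 13]). *If a regular matroid $N$ is not basic, its ground set has a partition $(X_1,X_2)$ such that $N_{X_1}$ and $N_{X_2}$ are regular and $\lambda(X_1)\le2$. Moreover, both parts have at least $1$, $2$ or $6$ elements when $\lambda(X_1)=0$, $1$ or $2$, respectively.* The last case is the separation induced by an $R_{12}$ minor in a 3-connected matroid.

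The next lemma is a version of the familiar existence of a leaf in the decomposition (cf. [21]).

**Lemma 5.3.** *Every non-empty regular matroid $M$ has a set $X$ such that $\lambda(X)\le2$, $|X|\ge2^{\lambda(X)}$ and $M_X$ is basic.*

**Proof.** Call $X$ *admissible* if $\lambda(X)\le2$, $|X|\ge2^{\lambda(X)}$ and $M_X$ is regular. The set $E$ is admissible. Take a minimal admissible $X$, with marker set $T$, and suppose that $N=M_X$ is not basic. Regular matroids with at most eight elements are graphic, so $|X|\ge6$.

For $X'\subseteq X$ we have
$$Z(X')=\langle X'\rangle\cap\langle(X\setminus X')\cup T\rangle.\tag{1}$$
Indeed, if $u+v\in\langle X'\rangle$ with $u\in\langle X\setminus X'\rangle$ and $v\in\langle E\setminus X\rangle$, then $v\in Z(X)$. The reverse inclusion is clear.

No $e\in X$ has its vector in $Z(X)$, since (1) would make $X\setminus\{e\}$ admissible. No $e\in X$ has $Z(\{e\})=0$, since $\{e\}$ would be admissible.

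Take Seymour's partition of $N$, named so that $X_2$ contains at least half of $T$. Then $T\subseteq\langle X_2\rangle$ and $|X_1\cap T|\le1$. Put $Z'=\langle X_1\rangle\cap\langle X_2\rangle$ and $X'=X_1\setminus T$. By (1), $Z(X')\subseteq Z'$. So $M_{X'}$ is a restriction of $N_{X_1}$ and is regular.

If $X'=X$, then $X_2\subseteq T\subseteq\langle X_1\rangle$. This gives $|X_2|\le2^{\dim Z'}-1$, contrary to the size bounds. So $X'$ is a proper subset of $X$, and minimality gives $|X'|<2^{\dim Z'}$.

The size bounds now force $X_1$ to contain a marker $t$. As $t\in Z'$, they further force $\dim Z'=1$ and $X_1=\{t,e\}$. Then $Z(\{e\})\subseteq\{0,t\}$, so either $Z(\{e\})=0$ or $e$ has the vector $t$. Both possibilities were excluded. □

### 5.2. Extending a colouring over a tree

Let $A$ have no zero row and at most $k$ non-zeros per column, and let $J$ be a set of columns. Call row $i$ *new* if $S_i\subseteq J$, and *old* otherwise.

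**Lemma 5.4.** *Suppose there is a tree with root $z$ whose edges are rows of $A$, with the following properties.*

(i) *Every column in $J$ is a path of the tree.*

(ii) *The old edges are partitioned into paths starting at $z$, called legs.*

(iii) *Some legs are designated solid. A column in $J$ contains all or none of a solid leg, and the inner nodes of a solid leg have degree two.*

(iv) *There are at most three solid legs. If there are three, then $z$ has degree three.*

*Then a good $k$-colouring of the old rows extends to a good $k$-colouring of $A$, provided that only solid legs contain a repeated colour.*

**Proof.** Call two rows, at least one of them new, *linked* if they are nested, or if they share a column and one is above the other. We colour the new rows so that

- (E1) linked rows have different colours;
- (E2) a new row that shares a column with a solid leg avoids the colours repeated on that leg.

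Such an extension is good. Indeed, suppose a column contains three rows of one colour, not all old. The column is a path, so one of the three is above another. By (E1) these two are old. They lie on the same leg, which must be solid, and the third row violates (E2).

For a new row $f$, call a column containing $f$ *high for $f$* if its top is as close to $z$ as possible. A high column contains every row above $f$ that shares a column with $f$. It also contains every row $e$ with $S_e\supseteq S_f$.

*Claim.* Every non-empty set $Y$ of new rows contains a row $f$ such that each row linked to $f$ that is old or in $Y$ lies in every high column for $f$.

Call $f\in Y$ *lowest* if no row of $Y$ is below it. No old row is below a new row, and $S_e\subseteq S_f$ forces $e$ to be new. So a lowest row $f$ fails the claim only if it has an *obstacle*: a row $e\in Y$ with $S_e\subseteq S_f$ that is missed by some high column for $f$. Such a row is neither above nor below $f$. All columns containing $e$ therefore have the same top $v(e)$, the node where the paths from $z$ to $e$ and to $f$ separate.

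Suppose every lowest row has an obstacle. Among all obstacles, choose $e$ with $v(e)$ deepest, and then with $|S_e|$ smallest. Let $f'$ be a lowest row equal to or below $e$, and let $e'$ be an obstacle for $f'$.

If $e'$ were below $e$, then $v(e')$ would be deeper than $v(e)$. So it is not, and every path containing $e'$ and $f'$ contains $e$. Hence $S_{e'}\subseteq S_e$ and $v(e')=v(e)$. The choice of $e$ gives $S_{e'}=S_e$. But $e$ equals $f'$, or is above $f'$ and shares a column with it. So $e$ lies in every high column for $f'$, and then so does $e'$. This contradiction proves the claim.

Remove the new rows one at a time using the claim, and colour them in the reverse order. When $f$ is reached, let $F$ be the set of coloured rows linked to $f$. It lies in every high column for $f$, so $|F|\le k-1$.

Consider a solid leg $R$ that shares a column with $f$. If $R$ is above $f$, then $R\subseteq F$. Otherwise, by (iii), $R$ and $f$ lie in different branches at $z$. Their common column then passes through $z$, so it is high and contains $F\cup R\cup\{f\}$. Thus at most $(k-1-|F|)/2$ colours are repeated on $R$ and absent from $F$.

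By (iv), there are at most two legs of this second kind. So (E1) and (E2) forbid at most $k-1$ colours, and $f$ can be coloured. □

### 5.3. Proof of Theorem 5.1

Fix $k$, and let $A$ be a counterexample with the fewest rows plus columns. Clearly it has no zero row.

**Step 1: no column is contained in another, and every row has at least three non-zeros.**

If a column is contained in another, delete it. A good colouring of the remaining matrix is good for $A$.

Let $f$ be a row with the fewest non-zeros, and suppose $S_f=\{c_1,c_2\}$, possibly with $c_1=c_2$. The rows nested with $f$ form the set $F=(c_1\cap c_2)\setminus\{f\}$. Take a good colouring of the other rows. In each $c_i$, at most $(k-1-|F|)/2$ colours occur twice and are absent from $F$. So at most $k-1$ colours are forbidden for $f$, a contradiction.

**Step 2: the piece.**

Keep one row from each class of twins. The unit vectors of the kept rows, together with the columns reduced modulo 2, represent a regular matroid $M$. Take $X$ as in Lemma 5.3. Let $J$ be its set of columns, and let $I$ consist of its rows and their twins. Write
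$$A\equiv\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}\pmod 2,$$
where $A_{11}$ has rows $I$ and columns $J$. Let $a$ and $b$ be the binary ranks of $A_{12}$ and $A_{21}$. On the kept rows, $Z(X)$ is the direct sum of the column spaces of these two blocks. So $a+b=\lambda(X)\le2$.

Define old and new rows with respect to $J$. Group the old rows of $I$ into *L-classes* according to their rows in $A_{12}$. Group the other old rows that meet $J$ into *R-classes* according to their rows in $A_{21}$. There are at most $2^a-1$ L-classes and at most $2^b-1$ R-classes.

Choose markers $t_1,\dots,t_b$ that form a basis of the column space of $A_{21}$. With the kept rows of $I$ they form a basis of $M_X$. Let $A^*$ be the matrix of coordinates of the other elements of $M_X$, with the twins restored. It consists of $A_{11}$, the marker rows $t_i$, and the following marker columns.

| Case | Marker columns |
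|---|---|
| $b=0$ | the $2^a-1$ non-zero combinations of columns of $A_{12}$ |
| $a=0,\ b=1$ | none |
| $a=0,\ b=2$ | $\{t_1,t_2\}$ |
| $a=b=1$ | $L$ and $L\cup\{t_1\}$, where $L$ is the only L-class |

Each row of $A_{21}$ is a sum of marker rows restricted to $J$.

**Step 3: the old rows have a good colouring with no colour repeated in an L-class.**

Since $M_X$ has no Fano minor, $A^*$ has no three rows that share a column while each two of them share a column missing the third. This has two consequences.

First, no column of $J$ meets three L-classes, since the three marker columns would complete this configuration. Second, if $a=b=1$, the columns of $J$ containing $t_1$ meet $L$ in a chain of sets. Two incomparable ones would form the configuration with the two marker columns.

Among the columns of $J$ that meet an R-class, choose one for each maximal intersection with the set of old rows. Call the chosen set $J'$. It is empty if $b=0$. It has at most $2^b-1$ elements if $a=0$, and at most one if $a=b=1$. Let $A'$ arise from $A$ by deleting the new rows and the columns of $J\setminus J'$.

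Something is deleted. Otherwise $J=J'$ and all kept rows of $I$ lie in L-classes. As these rows are distinct modulo 2,
$$|X|\le(2^a-1)2^{|J'|}+|J'|\le2^{a+b}-1$$
in each of the three cases, contrary to Lemma 5.3.

So $A'$ has a good colouring. If there is an L-class, then $|J'|\le1$. Its rows are therefore pairwise nested in $A'$ and have different colours. Old rows nested in $A$ remain nested in $A'$.

Consider a column of $J$. If it meets an R-class, its old rows lie in a column of $J'$. Otherwise they lie in at most two L-classes. In both cases no colour occurs three times among them. This proves Step 3. Since $A$ is a counterexample, it has a new row.

**Step 4: $M_X$ is not graphic.**

Otherwise the rows of $A^*$ are the edges of a tree and its columns are paths. We choose a root $z$ as follows.

- If $a=b=0$, take any node.
- If $a+b=1$, take an end of the marker path or marker edge.
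- If $a=b=1$, both $L$ and $L\cup\{t_1\}$ are paths. Take the common end of $L$ and $t_1$.
- If $a=2$, the markers form a triangle. The tree paths between its three vertices meet in a node $z$. The L-classes are the non-empty paths from $z$ to these vertices.
- If $b=2$, the marker column shows that $t_1=uv$ and $t_2=vw$ are adjacent. Replace them by edges $zu,zw,zv$, where $z$ is a new node. The columns of $J$ remain paths, and on $J$ the three new edges represent $t_1$, $t_2$ and $t_1+t_2$.

Now consider each edge representing a non-zero sum of marker rows. Replace it by a path made of the rows of $A_{21}$ equal to that sum, with the old rows nearest $z$. If there are no such rows, contract it.

The resulting tree satisfies Lemma 5.4, with the R-classes as solid legs and the L-classes as the other legs. So the colouring of Step 3 extends to $A$, a contradiction.

**Step 5: $M_X$ is not cographic.**

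Otherwise the columns of $A^*$ are the edges of a tree and its rows are paths. We construct a tree with edge set $J_0\subseteq J$ and a node $z$ such that

- each non-empty set $S_i\cap J_0$ is a path, which passes through $z$ unless $S_i\subseteq J_0$;
- some row satisfies $S_i\subseteq J_0$.

Suppose $b\le1$. The paths of the old rows of $I$, together with $t_1$ if it exists, pairwise share a marker edge. By the Helly property of subtrees they have a common node $z$. Contract the marker edges and take $J_0=J$. A new row gives the second property.

Suppose $b=2$. Then $I\ne\emptyset$, since otherwise $J$ would have at least four columns and at most three different non-empty supports, contrary to Step 1. The marker edge lies on $t_1$ and $t_2$ and on no other path. Delete it, and let $J_0$ be the edge set of a component containing the path of some row of $I$. Each row of $I$ lies within $J_0$ or misses it. In this component, $t_1$ and $t_2$ start at the same node. Let $z$ be their last common node. Then $t_1$, $t_2$ and $t_1+t_2$ restrict to paths through $z$, as required.

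Root the tree at $z$. Among the rows with $S_f\subseteq J_0$, choose $f$ whose path has the deepest top. Let $c\in S_f$, and let $c'$ be the first edge on the way from this top to $c$. The path of any row containing $c$ reaches at least as high, so it contains $c'$. Step 1 gives $c=c'$. Hence $|S_f|\le2$, which contradicts Step 1.

**Step 6: $M_X$ is not $R_{10}$.**

Suppose it is. Since $R_{10}$ has no triangle, there is at most one marker. Apart from twins and permutations, $A^*$ is one of the two standard $5\times5$ representations of $R_{10}$ [19, Section 19.4].

One of them has a column containing all five rows. If that column belongs to $J$, it contains the other columns of $J$ in $A$. If it is the marker, then $b=0$ and some column outside $J$ contains all columns of $J$. Both cases contradict Step 1.

The other has rows $i\in\mathbb Z_5$ and columns $c_i=\{i-1,i,i+1\}$. By symmetry, assume that the marker, if any, is row 0 or column $c_3$. Let $f$ be row 1, so that $S_f=\{c_0,c_1,c_2\}$ in $A$. Take a good colouring of the other rows of $A$, and give $f$ a colour absent from $c_1$.

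The rows of $c_0\setminus c_1$ are twins of one another, so this colour occurs at most once among them. The same holds for $c_2\setminus c_1$. By Step 1, every row nested with $f$ lies in $c_1$. So the colouring is good, a contradiction.

Steps 4–6 contradict the fact that $M_X$ is basic. □

## 6. Concluding remarks

For TU matrices with non-negative row weights, the clique inequalities of [8] have worst-case gap exactly 2. Those read directly from the columns already attain this guarantee, so no separation routine is needed for it. Further clique families and polynomial-size semidefinite relaxations, such as that of [6], may help on particular instances, but they cannot lower the constant.

Three questions remain open. First, our lower bounds of 2 use weights. For the cardinality objective, Remark 3.3 and Corollary 5.2 place the worst-case ratio of the clique and cycle inequalities only between $3/2$ and 2. Second, we do not know whether $k-1$ reflected network matrices always suffice in the partition theorem when $k\ge2$. Third, Lemma 2.1 also holds for balanced $\{-1,0,+1\}$-matrices, and we do not know whether $Q(A)$ has bounded gap on that larger class.
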